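# Communalities Barely Reduce Rank: The Minimum Rank of a Typical Correlation Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far communalities can reduce the rank of a typical correlation matrix. The question goes back to Guttman (1958), and Goodrich (2009) left it open for matrices that are not generated by a factor model. Ledermann's count of parameters permits a reduction of about $\sqrt{2n}$ with $n$ variables. We prove that, outside a vanishing fraction of the volume of all correlation matrices, the largest admissible reduction is $\left(\frac{2}{2-\ln 3}+o(1)\right)\ln n$. The constant comes from a measure of economic inequality, the second Theil index, applied to the smallest eigenvalues.

We also find the sharp exponential order of the probability of much larger reductions. In particular, the fraction of correlation matrices that attain the Ledermann bound is $n^{-n/4+o(n)}$. Finally, the reduction in a Gaussian sample is $o(\sqrt n)$, whatever the population, unless the sample size exceeds $n$ by nearly $n^{2/3}$.

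## 1 Introduction

Suppose a researcher finds that the correlations among $n$ outcomes can be reproduced exactly by $r$ inputs. A skeptic might reply that nearly any correlation matrix could be reproduced with that many. Who is right? To decide, we need to know the minimum rank of a matrix into which no factor structure has been built.

Goodrich (2009) raises this issue while developing an algorithm that minimizes rank by maximizing inequality among eigenvalues. That paper argues that the rank can usually be lowered by two, and it notes that the rank almost surely cannot be lowered by more than about $\sqrt{2n}$. It conjectures that requiring the solution to be admissible makes the second limit considerably tighter, and it lists the size of the effect as an open question.

We answer that question with probability measured by volume. The typical reduction is asymptotic to $2.218\ldots\times\ln n$. Thus it is unbounded, but it is only logarithmic in what parameter counting suggests. A model with $n-3\ln n$ factors has more parameters than there are correlations, yet it is incompatible with almost all of the volume.

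The next section reviews earlier work. Section 3 states the two main theorems, Section 4 explains where the constant comes from, and Section 5 turns to samples from arbitrary Gaussian populations. The proofs are collected in the Technical Appendix.

## 2 Didn't Ledermann Already Answer This?

Ledermann (1937) compared equations with unknowns and arrived at the bound
$$L(n)=\tfrac12\left(2n+1-\sqrt{8n+1}\right).$$
The count permits a rank of $n-k$ exactly when $k(k+1)/2\le n$. However, a solution of the equations need not consist of real, non-negative variances, nor need it leave a positive semi-definite (PSD) remainder. Guttman (1958) showed that the admissible minimum can be as large as $n-1$. That extreme case has an exact characterization, which originates with Reiersøl and is discussed by Bekker and de Leeuw (1987).

The closest result to ours is in Shapiro (1982), which proves that the matrices reducible to rank $r$ have positive Lebesgue measure if and only if $r\ge L(n)$. It does not say how large that measure is. The survey by Ning et al. (2015) presents the same two endpoints, and we know of no earlier result that locates the bulk of the volume between them.

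Recent work on ellipsoid fitting concerns a different question. It begins with a low-rank matrix that has a random column space, adds a diagonal matrix, and asks whether trace minimization recovers the two parts (Saunderson et al. 2012). The threshold is now known to be $n-r\sim2\sqrt n$ (Misiakiewicz and Wen 2026; de la Cerda et al. 2026; Koehler and Sohn 2026). In that setting a decomposition exists by construction, whereas its existence is the issue here.

## 3 A Population Model Without Factors

Let $\Sigma$ be positive definite of order $n$. A diagonal matrix $\Theta$ is *admissible* if both $\Theta$ and $\Sigma-\Theta$ are PSD. The largest possible reduction in rank is
$$\kappa(\Sigma)=n-\min\{\operatorname{rank}(\Sigma-\Theta):\Theta\text{ is admissible}\}.$$

We draw $\Sigma$ from the correlation matrices with density proportional to $(\det\Sigma)^q$, where $q\ge0$. This is the family of Lewandowski, Kurowicka and Joe (2009); see Hansen (2026) for its behavior in high dimensions. When $q=0$, the probability of a set is its share of the total volume.

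Throughout, $\ell=\ln n$, primes denote transposes, and "with high probability" means with probability tending to one as $n\to\infty$.

**Theorem 1.** *For every fixed $q\ge0$,*
$$\frac{\kappa(\Sigma)}{\ln n}\longrightarrow\frac{2}{2-\ln3}\quad\text{in probability.}$$

The second theorem quantifies Shapiro's positive measure, now with admissibility imposed.

**Theorem 2.** *Let $q=0$. If $k/\ln n\to\infty$ and $k(k+1)/2\le n$, then*
$$\ln\Pr(\kappa(\Sigma)\ge k)=-\left(\tfrac14+o(1)\right)k^2\ln\frac{k}{\ln n}.$$
*In particular, the minimum rank equals $\lceil L(n)\rceil$ with probability $n^{-n/4+o(n)}$.*

Thus, admissibility does not improve the Ledermann bound as an almost-sure statement, but it changes the order of magnitude of the bound that holds with high probability.

## 4 Why the Reduction Is Logarithmic

### 4.1 Scale Invariance and Gaussian Coordinates

Rescaling the variables does not change $\kappa$. Moreover, $\Sigma$ is distributed as the correlation matrix of a Wishart matrix $W_n(n+1+2q,I)$ (Muirhead 1982, Theorem 5.1.3). We can therefore work with Wishart matrices, and it helps to separate their eigenvalues from the directions of the variables.

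For $p\ge n$, let $M$ be a positive definite matrix of order $p$ with density
$$f(M)\propto(\det M)^q\exp(-\operatorname{tr}M/2p).$$
Let $g_1,\dots,g_n$ be standard normal vectors in $\mathbb R^p$, independent of each other and of $M$. Put
$$M(d)=M-\sum_i d_ig_ig_i'.$$
Call $d\in[0,\infty)^n$ *feasible* if $M(d)$ is PSD, and let $\kappa_p$ be the largest nullity of $M(d)$ over feasible $d$.

**Lemma 3.** *For fixed $n$ and $q$, the distribution of $\kappa_p$ converges to that of $\kappa(\Sigma)$ as $p\to\infty$.*

This device is a finite version of the ergodic decomposition of inverse Wishart measures (Assiotis 2019). From now on, $p\ge n^2$ is so large that the two distributions are within $e^{-n^2}$ in total variation.

### 4.2 Preliminary Results on the Smallest Eigenvalues

Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $M$, and let $N(y)$ count those not exceeding $y$. Roughly, $\mu_j\approx(\pi j/2)^2$. Results of this kind are well known (Szarek 1991; Ramírez and Rider 2009), and we include a short proof of the version needed here.

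**Lemma 4.** *Let $q$ be fixed and let $\xi\to\infty$ with $\xi\le n$. With high probability:*

*(a) $\operatorname{tr}(M+y)^{-1}\le2/\sqrt y$ and $N(y)\le4\sqrt y$ for all $y\ge\xi$. Hence $\mu_j\ge j^2/16$ for $j>4\sqrt\xi$.*

*(b) $N(t\xi^2)/\xi=\frac2\pi\sqrt t+o(1)$, uniformly for $t\ge0$ in any fixed bounded interval.*

*(c) $\mu_1\ge1/\xi$.*

### 4.3 The Second Theil Index

Subtracting many typical terms $d_ig_ig_i'$ lowers the smallest eigenvalues by about the same amount. For $k$ of them to reach zero together, we need atypical vectors whose variance in the $j$th direction is $\mu_j/\bar\mu$, where $\bar\mu$ is the mean of $\mu_1,\dots,\mu_k$. Such vectors occur with a frequency of roughly $\exp(-kD_0/2)$, where
$$D_0=\frac1k\sum_{j\le k}\ln\frac{\bar\mu}{\mu_j}$$
is the second Theil (1967) index. Goodrich (2009) sets this index aside as an objective function because it is infinite at singular matrices. It turns out to govern whether a solution exists, since there are only $n$ vectors to choose from.

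**Lemma 5.** *Fix $\varepsilon\in(0,1)$ and let $k\to\infty$ with $\ln k=o(\ell)$. Condition on any $M$ such that*
$$\mu_k\le4\bar\mu,\qquad\mu_{k+1}\ge2\bar\mu,\qquad\bar\mu\sum_{j>k}\mu_j^{-1}\le k^2,\qquad kD_0\le2(1-\varepsilon)\ell .$$
*Then $\kappa_p\ge k$ with high probability, uniformly over such $M$.*

When the eigenvalues grow quadratically, $D_0$ tends to $-\int_0^1\ln(3x^2)\,dx=2-\ln3$, which explains the constant in Theorem 1. The harder task is to show that no other strategy does better. For example, a few large weights might first make the eigenvalues more equal.

**Lemma 6.** *If $q$ and $b$ are fixed and $b(2-\ln3)>2$, then $\kappa_p<b\ell$ with high probability.*

The proof subtracts one term at a time. It measures how atypical each vector is in two eigenbases, one from before the subtraction and one from after. Averaging the two measurements cancels the repulsion among eigenvalues. This use of time reversal is in the spirit of Lyons and Zheng (1988).

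## 5 Sampling Behavior

A cruder argument applies to every Gaussian population. Let $S\sim W_n(n+1+2q,\Sigma_0)$, where $\Sigma_0$ is any positive definite matrix and $q\ge0$ may now depend on $n$. Up to scale, $S$ is a sample covariance matrix with $n+1+2q$ degrees of freedom.

**Lemma 7.** *There is an absolute constant $C_1$ such that the following holds for all large $n$. If $k\ge1$, $q\le n$, $\tau\ge C_1(\ell+q)$, $1/n\le\varepsilon\le1/8$ and $0<x\le1/2$, then*
$$\Pr(\kappa(S)\ge k)\le e^{-n^2}+2e^{-\tau^2/80}+\exp\left(\frac{C_1\tau\ell}{\varepsilon^2}+2qkx\right)\left(\frac{8\varepsilon}{x}\right)^{k(k+1)/2}.$$

**Theorem 8.** *There is an absolute constant $C_2$ such that, for any sequences $\Sigma_0$ and $q\ge0$, with high probability*
$$\kappa(S)\le C_2\left(\ell+q^{3/4}\ell^{1/4}\right).$$

Hence $\kappa(S)=o(\sqrt n)$ whenever $q=o(n^{2/3}\ell^{-1/3})$. This is true even if the population has a single factor.

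## 6 Conclusion

For most correlation matrices, communalities reduce the rank by about $2.22\ln n$ and no more. What limits the reduction is inequality among the smallest eigenvalues, and this limit binds long before the free parameters run out. Exact factor models therefore remain restrictive far above the Ledermann bound.

Two qualifications apply. The results are asymptotic, and lower-order terms may matter when $n$ is modest. Also, a uniformly drawn correlation matrix is nearly singular, so Theorem 1 does not describe samples that are much larger than $n$. A formal use of the Theil criterion suggests that the exponent $3/4$ in Theorem 8 could be lowered to $4/7$, up to logarithmic factors, but we have not proved this.

## Technical Appendix

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $C$ and $c$ may change from line to line, and $n$ is always large.

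Let $\varphi(x)=x-1-\ln x\ge0$. Since $\varphi((1-a)x)\ge0$,
$$ax\le\varphi(x)-\ln(1-a)\qquad(x>0,\ a<1).\tag{1}$$
The Chernoff bound for a chi-squared variable reads
$$\Pr\left(j\,\varphi(\chi^2_j/j)\ge2t\right)\le2e^{-t}.\tag{2}$$
If $W\sim W_p(p+1+2q,V)$ and $G$ is a fixed $p\times m$ matrix of rank $m$, then (Muirhead 1982, Theorem 3.2.11)
$$(G'W^{-1}G)^{-1}\sim W_m\left(m+1+2q,\ (G'V^{-1}G)^{-1}\right).\tag{3}$$

### Gaussian coordinates (Lemma 3)

*Proof.* Let $G=(g_1,\dots,g_n)$ and $\Sigma_p=(G'M^{-1}G)^{-1}$. By (3), given $G$, the matrix $\Sigma_p$ is $W_n(n+1+2q,(G'G/p)^{-1})$. Since $G'G/p\to I$ in probability, its law converges in total variation to $W_n(n+1+2q,I)$.

For $\Theta=\operatorname{diag}(d)$, the matrices $\Sigma_p^{-1}\Theta$ and $M^{-1}G\Theta G'$ have the same non-zero eigenvalues. Admissibility and feasibility both say that these eigenvalues are at most one. In both problems, the nullity is the multiplicity of the eigenvalue one. Hence $\kappa_p=\kappa(\Sigma_p)$. □

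### The smallest eigenvalues (Lemma 4)

*Proof.* We integrate by parts, as in Johansson (1998). The eigenvalue density is proportional to $\prod_{i<j}|\mu_i-\mu_j|\prod_j\mu_j^qe^{-\mu_j/2p}$. Fix $y>0$ and put
$$s=\sum_j(\mu_j+y)^{-1},\qquad s_2=\sum_j(\mu_j+y)^{-2},\qquad\Xi=ys^2+ys_2+(2q+y/p)s-1.$$
Let $v$ be the vector field with $v_j=\mu_j/(\mu_j+y)$. The divergence of the density times $v$ equals the density times $\Xi/2$. Since $v_j$ vanishes at $\mu_j=0$, we have $E[\Xi H]=-2E[v\cdot\nabla H]$ for smooth bounded $H$ with bounded gradient.

Taking $H=1$ gives $E\Xi=0$. Because $\mu/(\mu+y)^2\le1/4y$, we also have $-v\cdot\nabla\Xi\le(\Xi+1)/2y$. Taking $H=\Xi$ then gives $E\Xi^2\le1/y$.

With probability at least $1-2/\xi$, it follows that $ys^2\le2$ at every $y=2^i\xi$, $i\ge0$. Part (a) follows from the monotonicity of $s$ and from $N(y)\le2ys$.

At $y=t\xi^2$ with $t>0$, the two middle terms of $\Xi$ tend to zero by (a) and $ys_2\le s$. Hence $\xi s\to t^{-1/2}$ in probability. The left side is the Stieltjes transform of $\xi^{-1}\sum_j\delta_{\mu_j/\xi^2}$, and the right side is that of $dx/(\pi\sqrt x)$ on $(0,\infty)$. The continuity theorem for Stieltjes transforms gives (b).

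Finally, $f(M+tI)\ge e^{-t/2}f(M)$ implies $\Pr(\mu_1>t)\ge e^{-t/2}$, which gives (c). □

### Constructing a solution (Lemma 5)

*Proof.* We may take $M$ to be diagonal. Put $c_j=\mu_j/\bar\mu$ for $j\le k$. Let $Q$ be the centered normal law with covariance $\operatorname{diag}(c_1,\dots,c_k,1,\dots,1)$, and let $\Lambda$ be its density relative to the standard normal law.

Under $Q$,
$$\ln\Lambda=\tfrac12kD_0+\tfrac12\sum_{j\le k}(c_j-1)(Z_j^2-1),$$
where the $Z_j$ are independent standard normals. Since $c_j\le4$,
$$\sum_j(c_j-1)^2\le C\sum_j\varphi(c_j)=CkD_0\le C\ell.$$
Bernstein's inequality gives $Q(\Lambda>n^{1-\varepsilon/2})\le n^{-\delta}$ for some $\delta=\delta(\varepsilon)>0$.

Accept each $g_i$ independently with probability $\min\{1,\Lambda(g_i)/n^{1-\varepsilon/2}\}$. The expected number accepted is at least $n^{\varepsilon/2}/2$, and the law of an accepted vector is within $n^{-\delta}$ of $Q$ in total variation. Let $m=k^{14}=n^{o(1)}$. At a cost of $o(1)$ in probability, we may suppose that $g_1,\dots,g_m$ are independent draws from $Q$. All other weights will be zero.

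Write $v_i=\bar\mu^{1/2}M^{-1/2}g_i$. Its first $k$ coordinates form a standard normal vector $\zeta_i$. The remaining coordinates are independent of $\zeta_i$ and have covariance $\Gamma\preceq I/2$, with $\operatorname{tr}\Gamma\le k^2$. For a symmetric $k\times k$ matrix $H$, define
$$d_i(H)=\frac{\bar\mu}m\left(1+\frac{\zeta_i'H\zeta_i-\operatorname{tr}H}2\right),\qquad A(H)=\sum_{i\le m}\frac{d_i(H)}{\bar\mu}v_iv_i'.$$
Then $M(d(H))=M^{1/2}(I-A(H))M^{1/2}$ and $EA(H)=(I+H)\oplus\Gamma$.

The sample means of $v_iv_i'$ and of $(\zeta_i\zeta_i'-I)\otimes v_iv_i'$ have mean squared Frobenius error at most $Ck^6/m$. Thus, with high probability,
$$\sup_{\|H\|_F\le1}\|A(H)-EA(H)\|_F\le k^{-3}\qquad\text{and}\qquad\max_i|\zeta_i|^2\le2k.$$

On the ball $\|H\|_F\le k^{-2}$, the weights $d_i(H)$ are then positive and the lower block satisfies $A_{22}\preceq\frac23I$. The Schur complement
$$U(H)=I-A_{11}-A_{12}(I-A_{22})^{-1}A_{21}$$
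satisfies $\|H+U(H)\|_F\le k^{-3}+3k^{-6}\le k^{-2}$. By Brouwer's theorem, $H\mapsto H+U(H)$ has a fixed point in the ball. At that point $U(H)=0$, so $I-A(H)$ is PSD with nullity $k$. □

### No strategy does better (Lemma 6)

*Proof.* Put $Y=\ell^5$. All error terms below are uniform over feasible weights and over the successive subtractions.

**Step 1: A test function.** There is a continuously differentiable function $a<1$, with compact support in $(0,b)$, such that
$$\int a(v)v^2\,dv>0\qquad\text{and}\qquad\beta:=\int\ln(1-a(v))\,dv>2.\tag{4}$$
Indeed, for $1-b^2/3v^2$ on $(0,b)$, the two integrals are $0$ and $b(2-\ln3)>2$. Replacing $3$ by a slightly larger number makes both inequalities strict. Multiplying by a smooth cutoff sufficiently near the endpoints preserves them. Fix $\varepsilon>0$ with $2+\varepsilon<\beta$.

**Step 2: Bounds for all feasible weights.** Assume the conclusions of Lemma 4 with $\xi=\ell$. Let $g_{ij}$ be the coordinates of $g_i$ in an eigenbasis of $M$, and let $J=\lceil40\ell\rceil$, so that $\mu_J\le C\ell^2$. With high probability, for all $i$,
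$$\sum_{j\le J}g_{ij}^2\ge J/2,\qquad g_i'(M+y)^{-1}g_i\le12/\sqrt y\quad\text{for }y\in\{\ell^2,Y\}.\tag{5}$$
The first bound follows from (2). The second follows from Markov's inequality and
$$E\left[\exp\left(\tfrac y4g_i'(M+y)^{-1}g_i\right)\,\middle|\,M\right]\le\exp\left(\tfrac y2\operatorname{tr}(M+y)^{-1}\right)\le e^{\sqrt y}.$$

Let $d$ be feasible. Taking the trace of $M(d)$ over the first $J$ coordinates, and separately using $d_ig_i'M^{-1}g_i\le1$, gives
$$\sum_id_i\le C\ell^2,\qquad\max_id_i\le C\ell.\tag{6}$$
For both values of $y$ in (5), the PSD matrix $(M+y)^{-1/2}(M-M(d))(M+y)^{-1/2}$ therefore has trace at most $C\ell^2/\sqrt y$. For $y=Y$, this yields
$$M(d)+Y\succeq\tfrac12(M+Y).\tag{7}$$
For $y=\ell^2$, the analogous inequality holds on a subspace of codimension at most $C\ell$. By Lemma 4(a) and the minimax principle,
$$\#\{\text{eigenvalues of }M(d)\text{ in }[0,y]\}\le C\sqrt{y+\ell^2}\qquad(y\ge0).\tag{8}$$

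**Step 3: Rounding.** Suppose some feasible $d$ gives nullity at least $b\ell$. Multiply each weight by $1-1/Y$, round it down to an integer power of $1-1/Y$, and discard it if the result is below $n^{-2}$. The surviving weights belong to a fixed set $\mathcal D$ of size $O(Y\ell)$.

If $u$ is a unit null vector before rounding, then $u'Mu\le Y$ by (7). After rounding, its quadratic form is at most
$$\frac2Yu'Mu+2n^{-2}\sum_i(g_i'u)^2\le3,$$
where we used (5) and the Cauchy–Schwarz inequality.

Relabel the vectors so that the rounded weights are $d_1\ge\dots\ge d_m$, and put
$$M_s=M-\sum_{t\le s}d_tg_tg_t'.$$
Each $M_s$ satisfies (7), (8) and $M_s\succeq M/Y$. The last one, $M_m$, has at least $b\ell$ eigenvalues in $[0,3]$.

**Step 4: A budget in both directions of time.** Put $h=\ell^{-0.9}$. For integers $\alpha\ge0$, let
$$y_\alpha=\ell^2(e^{\alpha h}-1),\qquad\omega_\alpha=\min\{1,Y^2/y_\alpha^2\},$$
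with $\omega_0=1$. Then $\sum_\alpha\omega_\alpha\le Ch^{-1}\ln\ell=o(\ell)$.

For a symmetric matrix $X$ and a vector $g$, let $n_\alpha$ count the eigenvalues of $X$ in $[y_\alpha,y_{\alpha+1})$. Let $c_\alpha$ be the mean square of the corresponding coordinates of $g$. Omitting empty intervals, define
$$\Phi(X,g)=\sum_\alpha\omega_\alpha n_\alpha\varphi(c_\alpha).$$
If $g$ is standard normal and $\lambda\in(0,1)$ is fixed, (2) gives, uniformly in $X$,
$$Ee^{\lambda\Phi(X,g)/2}\le\prod_\alpha\left(1+\frac{2\omega_\alpha}{1-\lambda}\right)=n^{o(1)}.\tag{9}$$

We claim that, with high probability,
$$\sum_{t\le s}\Phi(M_{t-1},g_t)\le(2+\varepsilon)s\ell\quad\text{and}\quad\sum_{t\le s}\Phi(M_t,g_t)\le(2+\varepsilon)s\ell\tag{10}$$
for every $s$ and every sequence of $s$ distinct indices, with weights in $\mathcal D$, for which $M_s\succeq M/Y$.

Fix such a sequence of indices and weights in advance. Since $g_t$ is independent of $M,g_1,\dots,g_{t-1}$, (9) shows that the first inequality fails with probability at most $n^{-(\lambda(1+\varepsilon/2)-o(1))s}$.

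For the second inequality, change variables from $(M,g_1,\dots,g_s)$ to $(M_s,g_1,\dots,g_s)$. The Jacobian is one. When $M_s\succeq M/Y$, we have $f(M)\le Y^{qs}f(M_s)$, because $M-M_s$ is PSD with rank at most $s$. Up to a factor $Y^{qs}=n^{o(s)}$, we may thus treat $M_s$ as having density $f$ and being independent of the vectors. Under that law, $M_t=M_s+\sum_{t<j\le s}d_jg_jg_j'$, and $g_t$ is independent of $M_s,g_{t+1},\dots,g_s$. Applying (9) in reverse order gives the same failure bound.

There are at most $(n|\mathcal D|)^s=n^{(1+o(1))s}$ sequences. Choosing $\lambda(1+\varepsilon/2)>1$ and summing over $s\ge1$ proves the claim.

Our weights are non-increasing, so summation by parts turns (10) into
$$\sum_{s\le m}\frac{d_s}2\left[\Phi(M_{s-1},g_s)+\Phi(M_s,g_s)\right]\le(2+\varepsilon)\ell w,\qquad w:=\sum_sd_s\le C\ell^2.\tag{11}$$
The rest of the proof is deterministic.

**Step 5: Smoothing along a contour.** Let
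$$\gamma=\ell^{-0.1},\qquad\eta=\ell^{1.95},\qquad\mathcal I=[-\ell^2,(\pi b\ell/2)^2].$$
On the closed upper half-plane, use the principal branch to define
$$\psi(u)=i\eta+i\ell^2\left(\frac u{i\ell^2}\right)^{1-\gamma}.$$
This map has three properties that we need.

- We have $\operatorname{Im}\psi\ge\eta+\gamma|\psi-i\eta|$. Consequently $|\psi-y|\ge c\gamma(y+\ell^2)$ for all $y\ge0$.
- For $u\in\mathcal I$, we have $|\psi(u)-u-i\eta|\le C\gamma\ell^2=o(\eta)$.
- The point $z_*=\psi(iY)$ is purely imaginary, and $|z_*|\sim Y$.

For a function $H$ on the contour $\psi(\mathbb R)$, write
$$\langle H\rangle=\frac1\pi\int_{\mathbb R}H(\psi(u))\frac{Y^2}{Y^2+u^2}\,du.$$
If $H$ is harmonic in the upper half-plane and bounded on $\operatorname{Im}z\ge\eta$, Poisson's formula gives $\langle H\rangle=YH(z_*)$. Direct integration gives $\langle1/\operatorname{Im}z\rangle\le C\gamma^{-1}\ln\ell$.

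Let $P_y(z)=\operatorname{Im}(y-z)^{-1}$. For $X$ equal to one of the $M_s$, define
$$\rho(z)=\operatorname{Im}\operatorname{tr}(X-z)^{-1},\qquad\sigma(z)=\operatorname{Im}g'(X-z)^{-1}g.$$
We claim that
$$\langle\rho\,\varphi(\sigma/\rho)\rangle\le(1+o(1))\Phi(X,g)+o(\ell).\tag{12}$$

On the contour, $|\partial_y\ln P_y|\le2/|y-z|\le C/(\gamma(y+\ell^2))$. Hence $\rho$ and $\sigma$ are within factors $1+O(h/\gamma)=1+O(\ell^{-0.8})$ of
$$\bar\rho=\sum_\alpha n_\alpha P_{y_\alpha}\qquad\text{and}\qquad\bar\sigma=\sum_\alpha n_\alpha c_\alpha P_{y_\alpha}.$$
Let $\delta=\ell^{-0.05}$ and $t=1+O(\ell^{-0.8})$. Using (1) with coefficient $(t-1)/\delta$,
$$\varphi(tx)=\varphi(x)+(t-1)(x-1)+\varphi(t)\le(1+\delta)\varphi(x)+C\ell^{-1.55}.$$
Jensen's inequality gives $\bar\rho\,\varphi(\bar\sigma/\bar\rho)\le\sum_\alpha n_\alpha\varphi(c_\alpha)P_{y_\alpha}$. Poisson's formula gives $\langle P_{y_\alpha}\rangle\le(1+o(1))\omega_\alpha$. Finally, $\langle\rho\rangle=Y\rho(z_*)\le C\ell^{2.5}$ by (7) and Lemma 4(a). The additive error is therefore $O(\ell^{0.95})$, which proves (12).

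**Step 6: One subtraction.** Let $N_s(y)$ count the eigenvalues of $M_s$ not exceeding $y$. Extend it harmonically by
$$N_s(z)=\frac1\pi\int N_s(y)P_y(z)\,dy.$$
Fix $s$ and abbreviate $d=d_s$ and $g=g_s$. Let $\rho,\sigma$ belong to $(M_{s-1},g)$, and let $\tilde\rho,\tilde\sigma$ belong to $(M_s,g)$. With $x=\operatorname{Re}z$, we have $\rho=\pi\partial_xN_{s-1}$ and $\tilde\rho=\pi\partial_xN_s$.

By interlacing, $\theta=\pi(N_s-N_{s-1})$ takes values in $[0,\pi]$. The determinant ratio $F(z)=\det(M_s-z)/\det(M_{s-1}-z)$ has the polar form $Re^{-i\theta}$. It also satisfies
$$F=1-d\,g'(M_{s-1}-z)^{-1}g,\qquad 1/F=1+d\,g'(M_s-z)^{-1}g.\tag{13}$$
Taking imaginary parts gives $d\sigma=R\sin\theta$ and $d\tilde\sigma=R^{-1}\sin\theta$.

At $\psi(u)$, define $a_s=a(N_{s-1}(u+i\eta)/\ell)$ if $u\in\mathcal I$, and $a_s=0$ otherwise. Apply (1) to $\sigma/\rho$ with coefficient $1-(1-a_s)/R$, and to $\tilde\sigma/\tilde\rho$ with coefficient $1-(1-a_s)R$. Multiply the two inequalities by $d\rho/2$ and $d\tilde\rho/2$, add them, and use $\sin\theta\le\theta$. The result is
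$$a_s\theta\le\mathcal E+\frac d2\left[\rho\varphi(\sigma/\rho)+\tilde\rho\varphi(\tilde\sigma/\tilde\rho)-(\rho+\tilde\rho)\ln(1-a_s)+(\rho-\tilde\rho)\ln R\right],\tag{14}$$
where $\mathcal E=\theta-\frac d2(\sigma+\tilde\sigma)$. We now apply $\langle\cdot\rangle$ to each term.

First, $\mathcal E$ is harmonic and bounded on $\operatorname{Im}z\ge\eta$. Since $R+R^{-1}\ge2$, it satisfies $\mathcal E\le\theta-\sin\theta\le\theta^3$. By (5)–(7) and (13), $|F(z_*)-1|\le Cd/\sqrt Y=o(1)$, so $\theta(z_*)\le Cd/\sqrt Y$. Therefore
$$\langle\mathcal E\rangle\le Cd^3/\sqrt Y=o(d).$$

Second, on the contour, $|z-y|\ge c\gamma\ell^{-3}(y+Y)$ for $y\ge0$. Thus (5)–(7) and (13) bound both $R$ and $1/R$ by a power of $\ell$. Harnack's inequality gives $|\rho-\tilde\rho|=|\partial_x\theta|\le\pi/\operatorname{Im}z$. Therefore
$$\langle|(\rho-\tilde\rho)\ln R|\rangle\le C\gamma^{-1}(\ln\ell)^2=o(\ell).$$

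Third, consider the terms involving $a_s$, which vanish outside $\mathcal I$. On $\mathcal I$, the weight $Y^2/(Y^2+u^2)$ is $1+o(1)$. By Harnack's inequality, moving from $\psi(u)$ to $u+i\eta$ changes $\theta$, $\rho$ and $\tilde\rho$ by factors $1+o(1)$.

By (8), every function $N_s(u+i\eta)/\ell$ is bounded on $\mathcal I$ and is $o(1)$ at the left endpoint. Also $N_s\ge N_0$, and Lemma 4 gives
$$N_0(t\ell^2+i\eta)/\ell\to\tfrac2\pi\sqrt{\max(t,0)}.\tag{15}$$
Hence $N_s(u+i\eta)/\ell\ge b-o(1)$ at the right endpoint. Each of these increasing functions therefore traverses the support of $a$. Changing variables, and noting that $a_s=a(N_s(u+i\eta)/\ell)+O(1/\ell)$, gives
$$\langle\rho\ln(1-a_s)\rangle=\beta\ell+o(\ell),\qquad\langle\tilde\rho\ln(1-a_s)\rangle=\beta\ell+o(\ell).$$

Finally, define
$$\bar a(v)=\int_0^va,\qquad\Psi_s=\ell\int_{\mathcal I}\bar a\big(N_s(u+i\eta)/\ell\big)\,du.$$
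Taylor's formula and the same Harnack comparison give
$$\langle a_s\theta\rangle=\Psi_s-\Psi_{s-1}+o(1)\int_{\mathcal I}(N_s-N_{s-1})(u+i\eta)\,du.$$

**Step 7: Adding the subtractions.** The integrals in the last display are non-negative, and by (8) they sum to $O(\ell^3)$. Summing (14) over $s$ and using (11) and (12), we obtain
$$\Psi_m-\Psi_0\le(2+\varepsilon-\beta)\ell w+o(\ell^3)\le o(\ell^3).$$

On the other hand, $N_m(t\ell^2+i\eta)/\ell$ tends to zero for $t<0$ by (8). For $t>0$, it is at least $b-o(1)$ by Step 3. Together with (15), bounded convergence gives
$$\frac{\Psi_m-\Psi_0}{\ell^3}\to\int_0^{(\pi b/2)^2}\left[\bar a(b)-\bar a\left(\tfrac2\pi\sqrt t\right)\right]dt=\frac{\pi^2}4\int a(v)v^2\,dv.$$
This limit is positive by (4), which is a contradiction. □

### The typical reduction (Theorem 1)

*Proof.* By Lemmas 3 and 6, only the lower bound for $\kappa_p$ remains. Let $k=\lfloor b\ell\rfloor$ with $0<b(2-\ln3)<2$, and use Lemma 4 with $\xi=\ell$. Then $\bar\mu\sim\pi^2k^2/12$, both $\mu_k$ and $\mu_{k+1}$ are $(3+o(1))\bar\mu$, and $\sum_{j>k}\mu_j^{-1}\le16/k$.

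The indices $j\le4\sqrt\ell$ contribute $o(1)$ to $D_0$, by part (c). The other terms are at most $\ln(Ck^2/j^2)$, which is an integrable function of $j/k$. Part (b) therefore gives
$$D_0\to-\int_0^1\ln(3x^2)\,dx=2-\ln3,$$
and Lemma 5 applies. □

### A bound for every Gaussian population (Lemma 7)

*Proof.* For a diagonal PSD matrix $\Theta$, write $A_\Theta=S^{-1/2}\Theta S^{-1/2}$.

**A fixed matrix.** Suppose $\Theta$ is non-random with $m$ positive entries. Let $\lambda_1\le\dots\le\lambda_m$ be the reciprocals of the non-zero eigenvalues of $A_\Theta$. By (3), they are the eigenvalues of a $W_m(m+1+2q,V)$ matrix for some $V$. Their density is proportional to
$$\prod_{i<j}(\lambda_j-\lambda_i)\prod_j\lambda_j^q\int_{O(m)}\exp\left(-\tfrac12\operatorname{tr}V^{-1}O\operatorname{diag}(\lambda)O'\right)dO.$$
The integral increases when any $\lambda_j$ is lowered. If an injective map on an event multiplies the density, including the Jacobian, by at least $R$, then the event has probability at most $1/R$. We use two such maps.

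The first stretches $\lambda_1,\dots,\lambda_k$ affinely from $[1,1+8\varepsilon]$ onto $[1-x,1+8\varepsilon]$ and leaves the others fixed. The Jacobian and the differences gain at least $(x/8\varepsilon)^{k(k+1)/2}$. The powers $\lambda_j^q$ lose at most $e^{2qkx}$. Thus
$$\Pr(\lambda_1\ge1,\ \lambda_k\le1+8\varepsilon)\le e^{2qkx}(8\varepsilon/x)^{k(k+1)/2}.\tag{16}$$

The second sends every $\lambda_j\ge1$ to $\lambda_j-1/(2\lambda_j)$. With $u=\sum_j1/\lambda_j$, the Jacobian and the differences gain
$$\prod_{i\le j}\left(1+\frac1{2\lambda_i\lambda_j}\right)\ge e^{u^2/5},$$
and the powers lose at most $e^{qu}$. Thus
$$\Pr(\lambda_1\ge1,\ \operatorname{tr}A_\Theta\ge t)\le e^{-t^2/10}\qquad(t\ge10q).\tag{17}$$

**Reduction to finitely many matrices.** We use Theorem 1.1 of Friedland and Youssef (2016). If $B=\sum_ib_ib_i'$ and $0<\varepsilon<1$, it provides weights $t_i\ge0$, at most $C\operatorname{tr}B/(\varepsilon^2\|B\|)$ of them non-zero, such that
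$$\Big\|\sum_it_ib_ib_i'-B\Big\|\le\varepsilon\|B\|.$$

Let $\Theta$ be admissible with nullity at least $k$. Then $\|A_\Theta\|=1$, and $u=\operatorname{tr}A_\Theta\ge1$. Apply the theorem, with accuracy $\varepsilon/2$, to the vectors $b_i=(v_i,|v_i|/\sqrt u)$, where $v_i=\Theta_{ii}^{1/2}S^{-1/2}e_i$. Here $1\le\|B\|\le2$ and $\operatorname{tr}B=u+1$. We obtain a diagonal PSD matrix $\Theta_1$ with at most $Cu/\varepsilon^2$ non-zero entries such that
$$\|A_{\Theta_1}-A_\Theta\|\le\varepsilon,\qquad\operatorname{tr}A_{\Theta_1}\ge(1-\varepsilon)u.$$

Divide $\Theta_1$ by $1+\varepsilon$. Delete each entry whose product with $[S^{-1}]_{ii}$ is below $\varepsilon/n$. Round each remaining entry down so that its product with $[\Sigma_0^{-1}]_{ii}$ is an integer power of $1-\varepsilon$. The resulting matrix $\Theta_2$ satisfies $A_{\Theta_2}\preceq I$ and $\operatorname{tr}A_{\Theta_2}\ge u/2$. Moreover, $A_{\Theta_2}$ has $k$ eigenvalues of at least $1-4\varepsilon\ge1/(1+8\varepsilon)$.

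By (3), each ratio $[\Sigma_0^{-1}]_{ii}/[S^{-1}]_{ii}$ is $\chi^2_{2q+2}$. Except with probability $e^{-n^2}$, all these ratios lie in $[e^{-2n^2},e^n]$. In that case, each entry of $\Theta_2$ belongs to a fixed set of size $O(n^3)$. There are then at most $n^{5m}$ possibilities for $\Theta_2$ with at most $m$ non-zero entries.

**Union bounds.** First carry out the reduction with accuracy $1/8$. By (17), the probability of a solution with $u\in[t,2t]$, outside the exceptional event, is at most $n^{Ct}e^{-t^2/40}$. This is at most $e^{-t^2/80}$ when $t\ge C_1(\ell+q)$ and $C_1$ is large. Summing over $t=2^i\tau$ gives the second term in the lemma.

For solutions with $u\le\tau$, use the stated accuracy $\varepsilon$. Applying (16) to each of the at most $n^{C\tau/\varepsilon^2}$ candidates gives the third term. □

### The volume of larger reductions (Theorem 2)

*Proof.* Put $m=k(k+1)/2$. For the upper bound, use Lemma 7 with
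$$q=0,\qquad x=\tfrac12,\qquad\tau=k\ln(k/\ell),\qquad\varepsilon^2=(\ell/k)\ln(k/\ell).$$
The first two terms are negligible. The third is $e^{C_1k^2}(16\varepsilon)^m$, which has the claimed order.

For the lower bound, we work with $\kappa_p$. By Lemma 4 with $\xi=k$, with high probability
$$2k^2\le\mu_{k+1}\le3k^2,\qquad\sum_{j>k}\mu_j^{-1}\le16/k.$$
Condition on such a $B=\operatorname{diag}(\mu_{k+1},\dots,\mu_p)$. Because the $g_i$ are rotation invariant, we may replace $M$ by $T\oplus B$, where $T$ is a uniformly random rotation of $\operatorname{diag}(\mu_1,\dots,\mu_k)$.

Identify the symmetric $k\times k$ matrices with $\mathbb R^m$ using the Frobenius norm. On $\{0\prec T\prec\mu_{k+1}I\}$, the conditional density of $T$ is proportional to
$$e^{-\operatorname{tr}T/2p}\prod_{j>k}\det(I-T/\mu_j).$$
This expression is at most one, and it is at least $e^{-Ck^2}$ when $T\preceq k^2I$. For any Borel set $\mathcal A\subset\{0\prec T\preceq k^2I\}$, we conclude that
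$$\Pr(T\in\mathcal A\mid B)\ge e^{-Ck^2}\frac{\operatorname{vol}\mathcal A}{\operatorname{vol}\{0\prec T\prec3k^2I\}}.\tag{18}$$
By passing to subsequences, it suffices to treat two cases.

*Case 1: $\ln k\le\sqrt\ell$.* Let $\delta=\sqrt{\ell/k}$ and $\mathcal A=\{(1-\delta)k^2I\preceq T\preceq k^2I\}$. The volume ratio in (18) is $(\delta/3)^m$. On $\mathcal A$, we have $kD_0\le k\delta^2=\ell$, and the other hypotheses of Lemma 5 also hold. Hence $\Pr(\kappa_p\ge k)\ge e^{-Ck^2}\delta^m$, as required.

*Case 2: $\ln k>\sqrt\ell$.* Now $\ln(k/\ell)\sim\ln k$. We use only $g_1,\dots,g_m$, which is possible because $m\le n$. Let $X$ contain their first $k$ coordinates and $Z$ the rest, and put $K=Z'B^{-1}Z$. The standard bounds for Gaussian matrices give
$$E\|B^{-1/2}Z\|\le\|B^{-1/2}\|_F+\|B^{-1/2}\|\sqrt m,\qquad E\|X\|\le\sqrt k+\sqrt m.$$
By Gaussian concentration, $\|K\|\le1$ and $\|X\|\le k$ with high probability. Condition on such a $Z$.

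For $d$ in the cube $\mathcal Q=[1/8,1/4]^m$ and $\Theta=\operatorname{diag}(d)$, the lower block of $M(d)$ is positive definite. Its Schur complement is $T-\mathcal F(d)$, where
$$\mathcal F(d)=X(\Theta^{-1}-K)^{-1}X'=\sum_{j\ge0}X\Theta(K\Theta)^jX'.$$
Thus $\kappa_p\ge k$ whenever $T\in\mathcal F(\mathcal Q)$. If $\|X\|\le k$, this set almost surely lies in $\{0\prec T\preceq k^2I\}$. We bound its volume by controlling the Jacobian of $\mathcal F$ and the number of preimages.

Fix $d$. We have $\partial\mathcal F/\partial d_i=u_iu_i'$, where $u_i=X(I-\Theta K)^{-1}e_i$. Given any subset of the other $u_j$, the vector $u_i$ is normal with covariance $s^2I$, where $s^2\ge1/2$. So $u_i'Hu_i$ has conditional variance at least $1/2$ for every symmetric $H$ with $\|H\|_F=1$.

Let $\Delta$ be the distance from $u_iu_i'$ to the span of $j$ of the other derivatives. Conditionally on those $j$ vectors, $\Delta^2$ is a polynomial of degree at most four in $u_i$, with mean at least $(m-j)/2$. Carbery and Wright (2001, Theorem 8) show that a non-zero polynomial $P$ of degree at most four in a normal vector satisfies $\Pr(|P|\le tE|P|)\le Ct^{1/4}$. Hence
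$$\Pr\big(\Delta^2\le t(m-j)\big)\le Ct^{1/4}.\tag{19}$$

Apply (19) to the successive Gram–Schmidt distances. The positive part of each $\ln((m-j)/\Delta^2)$ has bounded expectation. By Markov's inequality, with probability at least $0.9$,
$$|\det D\mathcal F(d)|\ge e^{-Cm}k^m.\tag{20}$$
Next apply (19) with $j=m-1$ and $t=k^{-10}$. With high probability, every derivative is at distance at least $k^{-5}$ from the span of the others, which implies $\|D\mathcal F(d)^{-1}\|\le k^6$. Call $d$ *good* if this inequality, (20) and $\|X\|\le k$ all hold. Each $d\in\mathcal Q$ is good with probability at least $1/2$.

When $\|X\|\le k$, the series shows that the second derivative of $\mathcal F$ is bounded by $Ck^2$ on $[-1/2,1/2]^m$. Within distance $r_0=ck^{-8}$ of a good point, the derivative therefore changes by at most $k^{-6}/4$, and $\mathcal F$ is injective. So distinct good preimages of a given $T$ are at least $r_0$ apart.

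Truncate the series at degree $\nu=\lceil C\ln k\rceil$. The resulting polynomial map $\mathcal P$ is within $k^{-20}$ of $\mathcal F$ in value and first derivative. If $d$ is a good preimage of $T$, then
$$x\mapsto x-D\mathcal F(d)^{-1}(\mathcal P(x)-T)$$
is a contraction of the closed ball of radius $r_0/3$ about $d$. Its fixed point is a non-degenerate zero of $\mathcal P-T$. These balls are disjoint, so Bézout's theorem limits the number of good preimages to $\nu^m$.

The area formula and Fubini's theorem now give
$$E\left[\operatorname{vol}\mathcal F(\mathcal Q);\ \|X\|\le k\right]\ge\tfrac12\,8^{-m}\nu^{-m}e^{-Cm}k^m=k^{(1-o(1))m}.$$
The denominator in (18) is at most the volume of a ball of radius $3k^{5/2}$ in $\mathbb R^m$, which is at most $(Ck^{3/2})^m$. Since $T$ is independent of $(X,Z)$ given $B$,
$$\Pr(\kappa_p\ge k)\ge k^{-(1/2+o(1))m}=\exp\left(-\left(\tfrac14+o(1)\right)k^2\ln k\right).$$

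In both cases, the error $e^{-n^2}$ in passing from $\kappa_p$ to $\kappa(\Sigma)$ is negligible. For the last assertion, take $k=n-\lceil L(n)\rceil\sim\sqrt{2n}$ and recall that larger reductions have probability zero (Shapiro 1982). □

### Samples of moderate size (Theorem 8)

*Proof.* If $q>n$, the claim follows from the almost-sure bound $\kappa(S)\le\sqrt{2n}$ of Shapiro (1982). Otherwise, apply Lemma 7 with
$$k=\left\lceil C_2(\ell+q^{3/4}\ell^{1/4})\right\rceil,\qquad\tau=C_1(\ell+q),\qquad x=\frac k{2(k+q)},\qquad\varepsilon=\frac{x}{8e^6}.$$
Then $\varepsilon\ge1/n$ for large $n$, $2qkx\le k^2$, and $(8\varepsilon/x)^{k(k+1)/2}\le e^{-3k^2}$. Also,
$$\frac{C_1\tau\ell}{\varepsilon^2k^2}\le C\,\frac{\ell(k+q)^3}{k^4}\le\frac{8C}{C_2}\le1$$
when $C_2$ is large enough. All three terms in Lemma 7 therefore tend to zero. □
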